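# Necessary optimality conditions for the minimal time crisis at almost every level of the constraint, without assumptions on crossing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time crisis problem, one minimizes the time that a controlled trajectory spends outside a set $\{\varphi\le c\}$ over a finite horizon, the terminal state being free. Bayen, Boumaza and Rapaport obtained a maximum principle in normal form under three hypotheses: a convexity condition, finitely many crossing times, and the boundedness of a sequence of integrals $(I_n)_n$ attached to a regularization. For $C^1$ data, dynamics of linear growth and a compact control set, we show that none of the three is needed at Lebesgue-almost every level $c$. At such a level, every strong local minimizer crosses the boundary finitely many times, does so transversely on the exterior side, and satisfies a normal maximum principle whose adjoint vector is driven by a finite measure. This is sharp: for every null set $N\subset(0,1)$, there is a smooth control-affine problem for which the principle fails at each level of $N$. At a prescribed level, and under the convexity condition, we prove that the boundedness of $(I_n)_n$ alone gives these conclusions for a limit of regularized solutions. We also give a one-sided geometric condition that ensures this boundedness.

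## 1. Introduction

The *time of crisis*, introduced by Doyen and Saint-Pierre [13], measures how long a control system violates a state constraint that it cannot respect. Its integrand is discontinuous in the state, so the Pontryagin Maximum Principle (PMP) does not apply to it. This paper asks when necessary conditions hold in *normal form*, that is, with multiplier $1$ on the cost, if nothing is known beforehand about the optimal path.

A first group of results rests on the hybrid maximum principle or on a related change of time; see [7, 8, 14], and [3, 4, 9] for recent work on regional problems. In [7, 8], the optimal path is supposed to cross the boundary transversely, and the adjoint vector jumps at the crossing times.

Bayen, Boumaza and Rapaport [5, Thm. 4.6] replaced transversality by the boundedness of integrals $I_n$ computed along solutions of regularized problems. Their theorem is our starting point. It also requires a convexity hypothesis and a finite number of crossing times, which its proof takes to be the only times of contact with the boundary. Its conclusion concerns limits of regularized solutions. The same paper asks how the boundedness of $(I_n)_n$ relates to the geometry of the path, and what can be said about tangential crossings.

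A second group of results makes no assumption on the way the path meets the boundary. Smirnov [16] penalizes a closed set. Aseev [1, 2] penalizes an open set, as we do, in free-time problems for differential inclusions. Aseev's conditions involve a measure and a stationarity condition on the Hamiltonian, and Definition 4.1 below is a normal version of conditions of this kind. They are of Fritz John type, with nondegeneracy obtained under additional hypotheses. When the multiplier of the cost vanishes, the time of crisis disappears from them.

We regard the constraint set as one member of the family $K_c=\{\varphi\le c\}$ and use the monotonicity of the optimal value $V(c)$. Under the standing hypothesis (H1) of Section 2, our contributions are as follows.

- **Almost every level** (Thm. 4.6, Cor. 4.7). For almost every $c$, every optimal pair, and even every strong local minimizer, satisfies the maximum principle in normal form. Its crossing times are finite in number and transverse on the exterior side. For optimal pairs, the multiplier can be chosen with mass $-V'(c)$, and the number of crossings is at most a constant times $|V'(c)|$. No convexity and no condition on $(I_n)_n$ are assumed.
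- **Sharpness** (Thm. 6.2). Any null subset of $(0,1)$ can consist of levels at which no optimal pair satisfies the normal principle, and at which $I_n\to+\infty$ for every regularization. This occurs for $C^\infty$ control-affine problems with a convex compact control set.
- **A prescribed level** (Thms. 4.3 and 5.2). Under the convexity hypothesis of [5], the finiteness of the number of crossings follows from the boundedness of $(I_n)_n$. This boundedness holds unless the limit path starts from, or arrives tangentially at, a boundary point where the least normal velocity is zero.

Several ideas are borrowed. That calmness yields normal multipliers, and holds for almost every right-hand side of an inequality constraint, is due to Clarke [10, §6.4] for Lipschitz programs. Bounding $I_n$ by differentiating a monotone value is an instance of Struwe's monotonicity trick [17]. Our variations use the change of time of Dubovitskii and Milyutin (see [12]). The example uses a Cantor set in the manner of Whitney [19].

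Section 2 presents the family of problems and its regularization. Section 3 identifies $I_n$ as a derivative with respect to the level and passes to the limit in the regularized extremals. Section 4 establishes the optimality conditions. Section 5 gives the geometric condition, and Section 6 constructs the example.

## 2. Definitions and regularization of a family of time crisis problems

### 2.1. Notation and hypotheses

We fix $T>0$, $x_0\in\mathbb R^d$, a non-empty set $U\subset\mathbb R^m$, and maps $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R$. For a real number $a$, we write $a^\pm=\max(\pm a,0)$. The first hypothesis below is a standing one. The second, taken from [5], is used only in statements about the regularized problems.

**(H1)** The set $U$ is compact, $f$ and $\varphi$ are of class $C^1$, and $|f(x,v)|/(1+|x|)$ is bounded on $\mathbb R^d\times U$.

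**(H2)** For all $x,p\in\mathbb R^d$, the set $\{(f(x,v),D_xf(x,v)^\top p)\,;\,v\in U\}$ is convex.

Let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$, and let $x_u$ be the solution of
$$\dot x=f(x,u),\qquad x(0)=x_0. \tag{2.1}$$
The pairs $(x_u,u)$ are called *admissible*. All admissible trajectories stay in one compact ball $B$. We fix $\Lambda>0$ such that $|\nabla\varphi(x)\cdot f(x,v)|\le\Lambda$ on $B\times U$, and we set
$$M(x,p):=\max_{v\in U}\,p\cdot f(x,v).$$

Besides the PMP, we use the following classical results (see [18, Chap. 2] for the first three).

- *Filippov's lemma.* Let $\Psi(t,v)$ be measurable in $t$ and continuous in $v$. A measurable $g$ with $g(t)\in\Psi(t,U)$ a.e. equals $\Psi(\cdot,u(\cdot))$ a.e. for some $u\in\mathcal U$.
- *Relaxation.* On any interval $[0,T']$, a solution of $\dot y\in\operatorname{conv}f(y,U)$, $y(0)=x_0$, is a uniform limit of solutions of (2.1).
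- *Compactness.* If the sets $f(x,U)$ are convex, as they are under (H2), the admissible trajectories form a compact set for the uniform norm.
- *Minimax* [15]. Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $\mathcal L:X\times Y\to\mathbb R$ is affine and continuous in each variable, then $\max_X\inf_Y\mathcal L=\inf_Y\max_X\mathcal L$.

### 2.2. The time of crisis as a function of the level

For a level $c\in\mathbb R$, the time crisis problem for $K_c=\{\varphi\le c\}$ is
$$V(c):=\inf_{u\in\mathcal U}J_c(u),\qquad J_c(u):=\operatorname{meas}\{t\in[0,T]\,;\,\varphi(x_u(t))>c\}. \tag{2.2}$$
The problem of [5] corresponds to $c=0$.

**Definition 2.1.** Let $x$ be an admissible trajectory and $\rho:=\varphi\circ x$.

(i) The *contact set* is $\mathcal Z:=\{t\in[0,T]\,;\,\rho(t)=c\}$. An *excursion* is a connected component of $\{t\in[0,T]\,;\,\rho(t)>c\}$.

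(ii) A time $\tau\in(0,T)$ is an *outward crossing time* if, for some $\eta>0$, one has $\rho\le c$ on $(\tau-\eta,\tau]$ and $\rho>c$ on $(\tau,\tau+\eta)$. *Inward* crossing times are defined by exchanging the two sides.

**Definition 2.2.** The level $c$ is *calm* if
$$\kappa(c):=\liminf_{\delta\downarrow0}\frac{V(c)-V(c+\delta)}{\delta}<+\infty .$$

The function $V$ is non-increasing with values in $[0,T]$. By Lebesgue's theorem it is differentiable almost everywhere. Hence almost every level is calm, and
$$\kappa=-V'\ \text{ a.e.},\qquad \int_{\mathbb R}\kappa(c)\,dc\le T. \tag{2.3}$$

### 2.3. Regularization scheme

A *regularization* is a sequence of non-decreasing $C^1$ functions $G_n:\mathbb R\to[0,1]$ such that $G_n=0$ on $(-\infty,a_n]$ and $G_n=1$ on $[b_n,+\infty)$, where $a_n\le0\le b_n$, and such that $a_n$, $b_n$ and $G_n(0)$ tend to $0$. Thus $G_n\to\mathbf 1_{(0,+\infty)}$ pointwise. This covers the sequences satisfying Hypothesis (H5) of [5]. We put $h_n:=G_n'$ and
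$$V_n(c):=\inf_{u\in\mathcal U}\int_0^TG_n(\varphi(x_u(t))-c)\,dt. \tag{2.4}$$

Under (H2) the infimum is attained. We let $(x_n,u_n)$ be any minimizer, which depends on $c$, and we set $\rho_n:=\varphi\circ x_n$ and
$$I_n(c):=\int_0^Th_n(\rho_n(t)-c)\,dt .$$

The next lemma is essentially known [6]. We prove it because its last assertion is needed for paths that slide along the boundary.

**Lemma 2.3.** *Assume (H2). Then $V_n(c)\to V(c)$ for every $c$. If a subsequence of $(x_n)_n$ converges uniformly to $x^*$, then $x^*$ is optimal for (2.2), and $G_n(\rho_n-c)\to\mathbf 1_{\{\varphi(x^*)>c\}}$ in $L^1$ along this subsequence.*

*Proof.* Dominated convergence for each fixed $u$ gives $\limsup_nV_n(c)\le V(c)$. Let $P:=\{t\,;\,\varphi(x^*(t))>c\}$. Along the subsequence, $G_n(\rho_n-c)\to1$ pointwise on $P$, so
$$V_n(c)=\operatorname{meas}P+\int_{[0,T]\setminus P}G_n(\rho_n-c)\,dt+o(1).$$
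Since $x^*$ is admissible, $\operatorname{meas}P\ge V(c)$. Therefore $\operatorname{meas}P=V(c)$, the integral tends to $0$, and $V_n(c)\to V(c)$ along the subsequence. By compactness of the set of trajectories, the whole sequence $(V_n(c))_n$ converges. ∎

### 2.4. Extremals of the regularized problem

Problem (2.4) is autonomous and has a free terminal state. The PMP [18, Chap. 6] gives an absolutely continuous $p_n$ and a constant $\tilde H_n$ such that
$$\dot p_n=-D_xf(x_n,u_n)^\top p_n+h_n(\rho_n-c)\nabla\varphi(x_n)\ \text{ a.e.},\qquad p_n(T)=0, \tag{2.5}$$
$$p_n\cdot\dot x_n=M(x_n,p_n)=\tilde H_n+G_n(\rho_n-c)\ \text{ a.e.} \tag{2.6}$$
By continuity, the second equality in (2.6) holds everywhere. At $t=T$ it gives $\tilde H_n\in[-1,0]$. By Gronwall's lemma, there is a constant $C_0$ such that
$$\|p_n\|_{L^\infty}\le C_0\,I_n(c). \tag{2.7}$$

In the limit, $h_n(\rho_n-c)\,dt$ becomes a measure. Given an admissible pair $(x,u)$ and a finite non-negative Borel measure $\mu$ on $[0,T]$, the *adjoint of $\mu$* is the unique bounded solution of
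$$p(t)=\int_t^TD_xf(x,u)^\top p\,ds-\int_{(t,T]}\nabla\varphi(x)\,d\mu,\qquad t\in[0,T]. \tag{2.8}$$
If $R(s,t)$ is the resolvent of $\dot\xi=D_xf(x,u)\xi$, then
$$p(t)=-\int_{(t,T]}R(s,t)^\top\nabla\varphi(x(s))\,d\mu(s). \tag{2.9}$$
This function is right-continuous, has bounded variation and vanishes at $T$. Its jumps are
$$p(t)-p(t^-)=\mu(\{t\})\nabla\varphi(x(t)),\qquad 0<t\le T. \tag{2.10}$$

## 3. Properties of the integrals $I_n(c)$

Hypothesis (H2) is assumed in this section. We first show that $I_n$ is a derivative.

**Proposition 3.1.** *The function $V_n$ is Lipschitz continuous and non-increasing. Wherever it is differentiable, $I_n(c)=-V_n'(c)$ for every choice of the minimizer. Consequently, for all $a<b$,*
$$\lim_{n\to+\infty}\int_a^bI_n(c)\,dc=V(a)-V(b). \tag{3.1}$$

*Proof.* The function $V_n$ is an infimum of non-increasing functions with Lipschitz constant $T\max h_n$. Let $x_n$ be a minimizer at level $c$. The function $c'\mapsto\int_0^TG_n(\rho_n-c')\,dt$ lies above $V_n$, touches it at $c$, and has derivative $-I_n(c)$ there. This proves the identity. Integrating it and using Lemma 2.3 gives (3.1). ∎

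**Proposition 3.2.** *Let $(G_n)_n$ be any regularization.*

(i) *For almost every $c$, $\liminf_nI_n(c)\le-V'(c)<+\infty$.*

(ii) *If $c$ is calm, there is a regularization $\tilde G_k=G_{n_k}(\cdot-s_k)$, with $s_k>0$ tending to $0$, whose integrals satisfy $\limsup_k\tilde I_k(c)\le\kappa(c)$ for every choice of minimizers.*

*Proof.* (i) By (3.1) and Fatou's lemma, $\int_a^b\liminf_nI_n\,dc\le V(a)-V(b)$ for all $a<b$. We conclude by Lebesgue's differentiation theorem.

(ii) Let $\delta_k\downarrow0$ realize the lower limit defining $\kappa(c)$. By (3.1), there are $n_k\to+\infty$ such that the mean of $-V'_{n_k}$ over $(c,c+\delta_k)$ tends to $\kappa(c)$. Choose $s_k\in(0,\delta_k)$ such that $-V_{n_k}'(c+s_k)$ exists and does not exceed this mean. Since $\tilde G_k(0)\le G_{n_k}(0)$, the sequence $(\tilde G_k)_k$ is a regularization. Proposition 3.1 gives $\tilde I_k(c)=-V'_{n_k}(c+s_k)$. ∎

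We now fix the level and pass to the limit in (2.5)–(2.6), with no information on the contact set.

**Lemma 3.3.** *Suppose that $I_n(c)\to I\in[0,+\infty]$. If $I<+\infty$, put $\lambda_n=\lambda=1$. Otherwise put $\lambda_n=1/I_n(c)$ and $\lambda=0$. Then there exist an optimal pair $(x^*,u^*)$, a non-negative measure $\mu$ carried by its contact set, of mass $\lim_n\lambda_nI_n(c)$, and $\tilde H\in[-1,0]$, such that the adjoint $p$ of $\mu$ satisfies*
$$p\cdot\dot x^*=M(x^*,p)=\lambda\big(\tilde H+\mathbf 1_{\{\varphi(x^*)>c\}}\big)\quad\text{a.e.} \tag{3.2}$$
*Moreover, along a subsequence:*

- *$x_n\to x^*$ uniformly;*
- *$\lambda_np_n(t)\to p(t)$ whenever $\mu(\{t\})=0$, and $\lambda_np_n(0)\to p(0)-\mu(\{0\})\nabla\varphi(x_0)$;*
- *on compact intervals disjoint from the contact set, $\lambda_np_n\to p$ uniformly and $\lambda_n\dot p_n\to\dot p$ weakly in $L^2$.*

*Proof.* Put $q_n:=\lambda_np_n$ and $\mu_n:=\lambda_nh_n(\rho_n-c)\,dt$. The masses of the $\mu_n$ are bounded, and $(q_n)_n$ is bounded in $L^\infty$ by (2.7). After extraction, $x_n\to x^*$ uniformly, $\mu_n\to\mu$ weakly-$*$, $\tilde H_n\to\tilde H$, and
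$$g_n:=\big(f(x_n,u_n),\,D_xf(x_n,u_n)^\top q_n\big)\rightharpoonup(\dot x^*,k)\quad\text{in }L^2 .$$
The path $x^*$ is optimal by Lemma 2.3. On a compact set disjoint from its contact set, $h_n(\rho_n-c)=0$ for large $n$. Hence $\mu$ is carried by the contact set.

Define $p(t):=\int_t^Tk\,ds-\int_{(t,T]}\nabla\varphi(x^*)\,d\mu$. Integrating (2.5) over $[t,T]$ gives the stated convergences of $q_n$. In particular, $q_n\to p$ almost everywhere and in $L^2$.

Let $\Psi(t,v):=(f(x^*(t),v),\,D_xf(x^*(t),v)^\top p(t))$. Then $g_n-\Psi(\cdot,u_n)\to0$ in $L^2$. By (H2), the $L^2$ selections of $t\mapsto\Psi(t,U)$ form a closed convex set, which is therefore weakly closed. Filippov's lemma gives $u^*\in\mathcal U$ with $(\dot x^*,k)=\Psi(\cdot,u^*)$. Thus $x^*=x_{u^*}$ and $p$ solves (2.8).

Finally, multiply (2.6) by $\lambda_n$. The first member converges weakly in $L^1$. The second converges in $L^1$ by dominated convergence, and the third by Lemma 2.3. The limit is (3.2). ∎

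As a consequence, [5, Prop. 3.2] holds without any assumption on crossing times.

**Corollary 3.4.** *If $\nabla\varphi\ne0$ on $\{\varphi=c\}$, then $(p_n)_n$ is bounded in $L^\infty$ if and only if $(I_n(c))_n$ is bounded.*

*Proof.* One implication is (2.7). Suppose that $(p_n)_n$ is bounded and $I_n(c)\to+\infty$ along a subsequence. In Lemma 3.3 we then have $\lambda_np_n\to0$ uniformly. So $p=0$ and $\mu(\{0\})\nabla\varphi(x_0)=0$. By (2.8), the vector measure $\nabla\varphi(x^*)\,\mu$ vanishes. This is impossible, since $\mu$ has mass $1$ and is carried by the contact set. ∎

## 4. Optimality conditions in normal form

**Definition 4.1.** A *covector* of an admissible pair $(x,u)$ at level $c$ is a pair $(p,\mu)$, where $\mu$ is a finite non-negative measure carried by the contact set and $p$ is its adjoint (2.8), such that, for some $\tilde H\in[-1,0]$,
$$p(t)\cdot f(x(t),u(t))=\max_{v\in U}p(t)\cdot f(x(t),v)=\tilde H+\mathbf 1_{\{\varphi(x(t))>c\}}\quad\text{for a.e. }t. \tag{4.1}$$

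Condition (4.1) says that the Hamiltonian $p\cdot f-\mathbf 1_{\{\varphi>c\}}$ is maximized by $u$ and is constant. If $T$ is not a contact time, then $p=0$ near $T$, so $\tilde H=-\mathbf 1_{\{\varphi(x(T))>c\}}$.

### 4.1. Covectors and crossing times

The existence of a covector already limits the way a path crosses the boundary.

**Proposition 4.2.** *Let $(p,\mu)$ be a covector of $(x,u)$, and let $\rho=\varphi\circ x$. Then $x$ has finitely many crossing times $\tau_1,\dots,\tau_r$, possibly none. The numbers $\ell_i:=\mu(\{\tau_i\})$ satisfy*
$$p(\tau_i^+)-p(\tau_i^-)=\ell_i\nabla\varphi(x(\tau_i)),\qquad \ell_i\ge1/\Lambda,$$
*so that $r\le\Lambda\,\mu([0,T])$. Each crossing is transverse on the exterior side:*
$$\operatorname*{ess\,lim\,inf}_{t\downarrow\tau_i}\dot\rho(t)\ge\frac1{\ell_i}\ \text{ if $\tau_i$ is outward},\qquad \operatorname*{ess\,lim\,sup}_{t\uparrow\tau_i}\dot\rho(t)\le-\frac1{\ell_i}\ \text{ if $\tau_i$ is inward}. \tag{4.2}$$

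*Proof.* The function $\psi:=M(x,p)-\tilde H$ is right-continuous on $[0,T)$ and has left limits on $(0,T]$. It equals $\mathbf 1_{\{\rho>c\}}$ almost everywhere, so it takes only the values $0$ and $1$ on $[0,T)$. It is then constant on some interval on each side of every point. By compactness, it has finitely many jumps in $(0,T)$. Every crossing time is one of these jumps.

Conversely, let $\tau\in(0,T)$ be a jump of $\psi$, and put $\ell=\mu(\{\tau\})$. By (2.10),
$$1=|M(x(\tau),p(\tau))-M(x(\tau),p(\tau^-))|\le\ell\Lambda .$$

Suppose that $\psi$ jumps from $0$ to $1$. Then $M(x(\tau),p(\tau^-))=\tilde H$. As $t\downarrow\tau$ outside a null set, (4.1) and (2.10) give
$$\tilde H+1=p(t)\cdot\dot x(t)=p(\tau^-)\cdot f(x(\tau),u(t))+\ell\dot\rho(t)+o(1)\le\tilde H+\ell\dot\rho(t)+o(1).$$
This is the first inequality in (4.2). Since $\ell>0$, we have $\rho(\tau)=c$, and so $\rho>c$ just after $\tau$. Just before $\tau$ we have $\rho\le c$ almost everywhere, hence everywhere. Thus $\tau$ is an outward crossing time.

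If $\psi$ jumps from $1$ to $0$, then $M(x(\tau),p(\tau))=\tilde H$. As $t\uparrow\tau$ outside a null set,
$$\tilde H+1=p(\tau)\cdot f(x(\tau),u(t))-\ell\dot\rho(t)+o(1)\le\tilde H-\ell\dot\rho(t)+o(1).$$
This gives the second inequality, and $\tau$ is an inward crossing time by the same argument. ∎

Estimate (4.2) is a quantitative form of [5, Prop. 5.5] that does not presuppose one-sided velocities.

**Theorem 4.3.** *Assume (H1)–(H2), and suppose that $I:=\liminf_nI_n(c)<+\infty$. Then a subsequence of $(x_n,p_n)_n$ converges, in the sense of Lemma 3.3, to $(x^*,p)$, where $(x^*,u^*)$ is optimal for some $u^*\in\mathcal U$ and has a covector $(p,\mu)$ with $\mu([0,T])=I$. In particular, $x^*$ has at most $\Lambda I$ crossing times, and they satisfy (4.2).*

*Proof.* Apply Lemma 3.3 to a subsequence along which $I_n(c)\to I$. Since $\lambda=1$, (3.2) is (4.1). Then apply Proposition 4.2. ∎

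If the crossing times are the only contact times, then $\mu=\sum_i\ell_i\delta_{\tau_i}$ with all $\ell_i>0$, and $p$ is a covector in the sense of [5, Def. 4.1]. Thus Theorem 4.3 and Corollary 3.4 contain [5, Thm. 4.6]. For general paths, $\mu$ must be allowed to charge other contact times (Remark 6.3).

### 4.2. Variations that preserve the time spent in the constraint set

To reach every optimal pair and to dispense with (H2), we now work directly on (2.2). Fix an admissible pair $(x,u)$ with non-empty contact set $\mathcal Z$. Put $\rho=\varphi\circ x$ and $E:=\{t\in[0,T]\,;\,\rho(t)\le c\}$.

Let $\mathcal V$ be the convex cone of pairs $(w,g)$ of the form
$$w=\sum_{j=0}^kw_j,\qquad g=w_0\,f(x,u)+\sum_{j=1}^kw_j\,f(x,v_j),$$
where $k\ge0$, $v_j\in U$, $w_j\in L^\infty(0,T)$, and $w_j\ge0$ for $j\ge1$. The sign of $w_0$ is free. For $(w,g)\in\mathcal V$, let $\xi$ solve $\dot\xi=D_xf(x,u)\xi+g$, $\xi(0)=0$, and set
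$$D:=\int_{[0,T]\setminus E}w\,dt+\Big(\int_0^Tw\,dt\Big)^-,\qquad S:=\max_{t\in\mathcal Z}\nabla\varphi(x(t))\cdot\xi(t).$$
The next lemma shows that $D$ bounds the change of cost, provided that the level is moved at a rate larger than $S$.

**Lemma 4.4.** *Let $(w,g)\in\mathcal V$ and $\sigma>S$. For all small $\theta>0$, there is $u_\theta\in\mathcal U$ such that*
$$J_{c+\theta\sigma}(u_\theta)\le J_c(u)+\theta D,$$
*and $x_{u_\theta}\to x$ uniformly as $\theta\downarrow0$.*

*Proof.* Let $y_\theta$ solve
$$\dot y=(1+\theta w_0)f(y,u)+\theta\sum_{j=1}^kw_jf(y,v_j),\qquad y(0)=x_0 .$$
By differentiable dependence on parameters, $y_\theta=x+\theta\xi+o(\theta)$ uniformly on $[0,T]$. We claim that
$$\max_{t\in E}\varphi(y_\theta(t))<c+\theta\sigma\quad\text{for small }\theta>0. \tag{4.3}$$
Otherwise, there are $\theta_i\downarrow0$ and $t_i\in E$, with $t_i\to t$, such that $\varphi(y_{\theta_i}(t_i))\ge c+\theta_i\sigma$. Then $t\in\mathcal Z$. Since $\rho(t_i)\le c$, the mean value theorem gives
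$$\sigma\le\frac{\varphi(y_{\theta_i}(t_i))-\varphi(x(t_i))}{\theta_i}\longrightarrow\nabla\varphi(x(t))\cdot\xi(t)\le S, \tag{4.4}$$
a contradiction.

Take $\theta$ so small that $1+\theta w_0\ge1/2$ a.e. The map $t_\theta(s):=\int_0^s(1+\theta w)$ is bi-Lipschitz from $[0,T]$ onto $[0,T_\theta]$, where $T_\theta=T+\theta\int_0^Tw$. The path $\tilde y:=y_\theta\circ t_\theta^{-1}$ satisfies $\dot{\tilde y}\in\operatorname{conv}f(\tilde y,U)$ almost everywhere.

By relaxation and (4.3), there is a solution of (2.1) on $[0,T_\theta]$ that lies within $\theta$ of $\tilde y$ and along which $\varphi\le c+\theta\sigma$ on $t_\theta(E)$. Restrict its control to $[0,T]$, or extend it arbitrarily if $T_\theta<T$, and call the result $u_\theta$. Then
$$J_{c+\theta\sigma}(u_\theta)\le\operatorname{meas}t_\theta([0,T]\setminus E)+(T-T_\theta)^+=J_c(u)+\theta D .$$
The uniform convergence follows because $t_\theta(s)-s=O(\theta)$ uniformly and the velocities are bounded. ∎

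For $\lambda,\alpha\in\mathbb R$ and a finite non-negative measure $\mu$ on $\mathcal Z$, define
$$\mathcal L(\lambda,\alpha,\mu\,;w,g):=\int_0^T(\lambda\mathbf 1_{\{\rho>c\}}-\alpha)\,w\,dt+\int_{\mathcal Z}\nabla\varphi(x)\cdot\xi\,d\mu .$$

**Lemma 4.5.** *Let $\mathcal M$ be a non-empty convex weakly-$*$ compact set of such triples $(\lambda,\alpha,\mu)$. Suppose that $\max_{\mathcal M}\mathcal L(\cdot\,;w,g)\ge0$ for every $(w,g)\in\mathcal V$. Then, for some $(\lambda,\alpha,\mu)\in\mathcal M$, the adjoint $p$ of $\mu$ satisfies*
$$p\cdot\dot x=M(x,p)=\lambda\mathbf 1_{\{\rho>c\}}-\alpha\quad\text{a.e.}$$

*Proof.* By the minimax theorem, one triple of $\mathcal M$ satisfies $\mathcal L\ge0$ on the whole of $\mathcal V$. Since $\xi(s)=\int_0^sR(s,t)g(t)\,dt$, Fubini's theorem and (2.9) give $\int\nabla\varphi(x)\cdot\xi\,d\mu=-\int_0^Tp\cdot g\,dt$. Hence
$$\int_0^T\big[(\lambda\mathbf 1_{\{\rho>c\}}-\alpha)\,w-p\cdot g\big]\,dt\ge0\qquad\text{for all }(w,g)\in\mathcal V .$$
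With $k=0$ and $w_0$ arbitrary, we get $p\cdot\dot x=\lambda\mathbf 1_{\{\rho>c\}}-\alpha$ a.e. With $k=1$, $w_0=0$ and $w_1\ge0$ arbitrary, we get $p\cdot f(x,v_1)\le\lambda\mathbf 1_{\{\rho>c\}}-\alpha$ a.e. It remains to let $v_1$ run through a countable dense subset of $U$. ∎

### 4.3. The main result

**Theorem 4.6.** *Assume (H1) only. Let $c$ be a calm level, as almost every $c\in\mathbb R$ is, and let $(x^*,u^*)$ be any optimal pair of (2.2).*

(i) *The pair $(x^*,u^*)$ has a covector $(p,\mu)$ with $\mu([0,T])\le\kappa(c)$. If $V$ is differentiable at $c$, the covector can be chosen so that $\mu([0,T])=-V'(c)$.*

(ii) *The path $x^*$ has at most $\Lambda\kappa(c)$ crossing times. At each of them, $p$ jumps by $\ell_i\nabla\varphi(x^*(\tau_i))$ with $1/\Lambda\le\ell_i\le\kappa(c)$, and the exterior transversality estimate (4.2) holds.*

(iii) *The path $x^*$ has at most $\max(1,\Lambda\kappa(c))$ excursions.*

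*Proof.* (i) Suppose first that the contact set $\mathcal Z$ is empty. Then $\mathbf 1_{\{\varphi(x^*)>c\}}$ is constant, and $(0,0)$ is a covector. Also $V(c')\le J_{c'}(u^*)=V(c)$ for $c'$ near $c$, so $V'(c)=0$ if this derivative exists.

Suppose now that $\mathcal Z\neq\emptyset$, and let $(w,g)\in\mathcal V$. By Lemma 4.4 and optimality, for every $\sigma>S$,
$$V(c+\theta\sigma)\le V(c)+\theta D\quad\text{for all small }\theta>0. \tag{4.5}$$
If $\sigma>S^+$, we put $\delta=\theta\sigma$ and obtain $\kappa(c)\ge-D/\sigma$. Letting $\sigma\downarrow S^+$ gives
$$D+\kappa(c)S^+\ge0 .$$
The left-hand side is the maximum of $\mathcal L(\cdot\,;w,g)$ over
$$\mathcal M=\{(1,\alpha,\mu)\,;\ 0\le\alpha\le1,\ \mu(\mathcal Z)\le\kappa(c)\}.$$
Lemma 4.5 then provides a covector, with $\tilde H=-\alpha$.

If $V$ is differentiable at $c$, then (4.5) gives $D+\kappa(c)\sigma\ge0$ for every $\sigma>S$, whatever the sign of $\sigma$. Hence $D+\kappa(c)S\ge0$, and we may require $\mu(\mathcal Z)=\kappa(c)$ in the definition of $\mathcal M$.

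(ii) This follows from (i) and Proposition 4.2.

(iii) An excursion other than $[0,T]$ has an endpoint in $\mathcal Z$. Consider $k$ such excursions. The function $\varphi\circ x^*$ is $\Lambda$-Lipschitz. So, for small $\delta>0$, each of them contains an interval of length $\delta/\Lambda$ on which $c<\varphi(x^*)\le c+\delta$. Therefore
$$V(c+\delta)\le J_{c+\delta}(u^*)\le V(c)-k\delta/\Lambda,$$
and $k\le\Lambda\kappa(c)$. ∎

By (2.3), the levels at which some optimal path has at least $k\ge1$ crossing times form a set of outer measure at most $\Lambda T/k$. Optimal paths with infinitely many crossings, or with a crossing that is tangential on both sides, occur only at a null set of levels.

We give two extensions. A *strong local minimizer* is a pair that minimizes $J_c$ among the admissible pairs whose trajectory lies in some uniform neighborhood of its own.

**Corollary 4.7.** *Under (H1), there is a null set of levels outside which every strong local minimizer has a covector, satisfies the conclusions of Proposition 4.2, and has finitely many excursions.*

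*Proof.* Take a countable base of open sets of $C([0,T];\mathbb R^d)$, and let $\mathcal O_j$ be those members that contain an admissible trajectory. The functions $V^j(c):=\inf\{J_c(u)\,;\,x_u\in\mathcal O_j\}$ are non-increasing and bounded. Outside one null set, all of them are differentiable.

A strong local minimizer at level $c$ attains $V^j(c)$ for some $j$. The trajectories of Lemma 4.4 lie in $\mathcal O_j$ for small $\theta$. Hence the proof of Theorem 4.6 applies with $V^j$ in place of $V$. ∎

**Proposition 4.8.** *In (H1), let $\varphi$ be only locally Lipschitz, and let $\Lambda>0$ be a common Lipschitz constant of the functions $\varphi\circ x_u$. Then assertions (i) and (iii) of Theorem 4.6 remain true, with $\nabla\varphi(x^*(t))$ replaced in (2.8) by a Borel function $\nu(t)$ that belongs $\mu$-a.e. to Clarke's generalized gradient $\partial\varphi(x^*(t))$.*

*Proof.* The map $\partial\varphi$ is locally bounded, has a closed graph and has non-empty convex values. By Lebourg's theorem, $\varphi(y)-\varphi(x)=\zeta\cdot(y-x)$ for some $\zeta\in\partial\varphi(z)$ with $z\in[x,y]$. See [10, Chap. 2] for these facts.

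The set $\Gamma:=\{(t,\zeta)\,;\,t\in\mathcal Z,\ \zeta\in\partial\varphi(x^*(t))\}$ is therefore compact. Put $S:=\max_\Gamma\zeta\cdot\xi(t)$. Along a subsequence, the quotient in (4.4) tends to $\zeta\cdot\xi(t)$ for some $(t,\zeta)\in\Gamma$. So Lemma 4.4 still holds.

In Lemma 4.5 and Theorem 4.6 (i), use measures $\hat\mu$ on $\Gamma$, the last term of $\mathcal L$ being $\int\zeta\cdot\xi(t)\,d\hat\mu$. Let $\mu$ be the first marginal of the resulting $\hat\mu$, and let $\nu(t)$ be the conditional mean of $\zeta$ given $t$. Then this term equals $\int\nu\cdot\xi\,d\mu$, and $\nu(t)\in\partial\varphi(x^*(t))$ $\mu$-a.e. by convexity. The rest of the proof, including (iii), is unchanged. ∎

With $\varphi=\operatorname{dist}(\cdot,K)$, this covers the closed $c$-neighborhood of an arbitrary non-empty closed set $K$, for almost every $c>0$.

## 5. A geometric condition for the boundedness of $(I_n)_n$

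We return to a prescribed level and to $\varphi\in C^1$. The least normal velocity at a point $x$ is
$$\gamma(x):=\min_{v\in U}\nabla\varphi(x)\cdot f(x,v)=-M(x,-\nabla\varphi(x)).$$
We call a contact time $\tau$ of a path $x$ *critical* if $\gamma(x(\tau))=0$ and, when $\tau>0$, also
$$\operatorname*{ess\,lim}_{t\uparrow\tau}\ \nabla\varphi(x(t))\cdot\dot x(t)=0 .$$
This is a form of the tangentiality condition known in the theory of barriers [11].

**Lemma 5.1.** *Let $(x,u)$ be admissible, and let $\mu\neq0$ be a finite non-negative measure carried by its contact set. Suppose that the adjoint $p$ of $\mu$ satisfies $p\cdot\dot x=M(x,p)=0$ a.e. If $\tau:=\max\operatorname{supp}\mu$ is positive, then $\tau$ is critical.*

*Proof.* For $t<\tau$ we have $\mu((t,\tau])>0$. By (2.9), $q(t):=p(t)/\mu((t,\tau])$ tends to $-\nabla\varphi(x(\tau))$ as $t\uparrow\tau$. By homogeneity, $M(x,q)=0$ a.e. on $(0,\tau)$, whence $\gamma(x(\tau))=0$. Moreover, $\nabla\varphi(x)\cdot\dot x=(\nabla\varphi(x)+q)\cdot\dot x$ a.e. on $(0,\tau)$, and $\dot x$ is bounded. This gives the second condition. ∎

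**Theorem 5.2.** *Assume (H1), and let $c$ be any level.*

(i) *Assume also (H2). For any regularization, if $x_n\to x^*$ uniformly and $x^*$ has no critical time, then $(I_n(c))_n$ is bounded.*

(ii) *If $\varphi(x_0)\ne c$, then every optimal pair without critical time has a covector.*

*Proof.* (i) Suppose that $I_n(c)\to+\infty$ along a subsequence, and apply Lemma 3.3 with $\lambda=0$. By Lemma 5.1, the probability measure $\mu$ must be $\delta_0$. Then $0$ is a contact time, $p=0$, and $p_n(0)/I_n(c)\to-\nabla\varphi(x_0)$. By (2.6), $|M(x_0,p_n(0))|\le1$. Dividing by $I_n(c)$ and passing to the limit gives $\gamma(x_0)=0$. So $0$ is critical, a contradiction.

(ii) We may assume that $\mathcal Z\ne\emptyset$. We first derive a Fritz John alternative, of the kind found in [1, 2]. Inequality (4.5) does not require calmness. Taking $\sigma=0$ there shows that $S<0$ implies $D\ge0$. Thus $\max(D,S)\ge0$ on $\mathcal V$. Now $\max(D,S)$ is the maximum of $\mathcal L$ over
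$$\mathcal M=\{(\lambda,\alpha,\mu)\,;\ 0\le\alpha\le\lambda,\ \lambda+\mu(\mathcal Z)=1\}.$$
Take the triple given by Lemma 4.5. If $\lambda=0$, then $\alpha=0$ and $\mu\ne0$. Since $0\notin\mathcal Z$, Lemma 5.1 would produce a critical time. Hence $\lambda>0$, and $(p/\lambda,\mu/\lambda)$ is a covector. ∎

Proposition 5.1 of [5] assumes finitely many crossings, each transverse on both sides. In Theorem 5.2 the contact set is arbitrary. Only the arrival at the boundary is tested, and only at points where $\gamma$ vanishes.

**Remark 5.3.** A level may be calm although a critical time occurs. In the example of [5, §6], with $T>5/2$, the first crossing time of the optimal path given there is critical. For $c$ near $0$, inequality (6.6) of [5] shows that every path traverses the strip $\{\varphi>c\}$, of width $2\sqrt{4-c}$. The largest vertical speed is $4$, and it is available everywhere. Hence $V(c)=\frac12\sqrt{4-c}$, and Theorem 4.6 gives every optimal pair at level $0$ a covector of mass $1/8$. The covector computed in [5] has indeed $\ell_1=\ell_2=1/16$.

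## 6. An example with an arbitrary null set of exceptional levels

We now show that "almost every" cannot be improved in Theorem 4.6. Fix a null set $N\subset(0,1)$. We first build a finite-dimensional program that has no multiplier at the levels of $N$, and then embed it in a time crisis problem.

### 6.1. The control set

Choose open sets $(0,1)\supset O_1\supset O_2\supset\cdots\supset N$ with $\operatorname{meas}O_k\le4^{-k}$. Let $j(\sigma)$ be the number of indices $k$ such that $\sigma\in O_k$, and put
$$W(c):=\int_0^c2^{j(\sigma)}\,d\sigma,\qquad Z:=W(1)=1+\sum_{k\ge1}2^{k-1}\operatorname{meas}O_k\le\tfrac32 .$$
Then $W$ is an increasing homeomorphism from $[0,1]$ onto $[0,Z]$, and its inverse $C$ is $1$-Lipschitz. For $\zeta,z\in[0,Z]$, define
$$d_k(\zeta):=\operatorname{dist}\big(\zeta,[0,Z]\setminus W(O_k)\big),\qquad \Omega(\zeta,z):=C(\zeta)+2\sum_{k\ge1}2^{-k}\big(z-\zeta-d_k(\zeta)\big)^+ .$$
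The function $\Omega$ is continuous, convex in $z$ and $5$-Lipschitz in $\zeta$. It has two further properties:
$$\Omega(\zeta,z)\ge C(z),\ \text{ with equality if and only if }\zeta=z, \tag{6.1}$$
$$\Omega(\zeta,\zeta+h)-C(\zeta)=o(h)\ \text{ as }h\downarrow0,\quad\text{if }\zeta\in W(N). \tag{6.2}$$

Property (6.1) is clear for $z\le\zeta$. Let $z>\zeta$. Since the $O_k$ are nested, $W'(\sigma)\sum_k2^{-k}\mathbf 1_{\{\sigma\notin O_k\}}=1$ almost everywhere. Moreover, if $\sigma\ge C(\zeta)$ and $\sigma\notin O_k$, then $W(\sigma)\ge\zeta+d_k(\zeta)$. Therefore
$$0<C(z)-C(\zeta)=\sum_k2^{-k}\int_{[C(\zeta),C(z)]\setminus O_k}W'\,d\sigma\le\sum_k2^{-k}\big(z-\zeta-d_k(\zeta)\big)^+ .$$
The factor $2$ in the definition of $\Omega$ then makes (6.1) strict. For (6.2), each $W(O_k)$ is open and contains $\zeta$, so every $d_k(\zeta)$ is positive. Hence $\sum_k2^{-k}(1-d_k(\zeta)/h)^+\to0$ by dominated convergence.

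Let $A\subset\mathbb R^4$ be the product of four ternary Cantor sets. Its points are uniquely written $b=\sum_{k\ge1}2\cdot3^{-k}\beta_k$ with $\beta_k\in\{0,1\}^4$. Fix a bijection $\iota:\{0,1\}^4\to\{0,\dots,15\}$ and put
$$\pi(b):=Z\sum_{k\ge1}16^{-k}\iota(\beta_k).$$
This map sends $A$ onto $[0,Z]$. If the digits of $b$ and $b'$ first differ at rank $k$, then $|b-b'|\ge3^{-k}$ and $|\pi(b)-\pi(b')|\le Z\,16^{1-k}$. Hence
$$|\pi(b)-\pi(b')|\le24\,|b-b'|^2 . \tag{6.3}$$

Write the points of $\mathbb R^6$ as $a=(b,z,y)\in\mathbb R^4\times\mathbb R\times\mathbb R$. With $L:=242$, define $Q(a):=y-L|b|^2$ and the convex compact set
$$U:=\operatorname{conv}\big\{\big(b,\ z,\ \Omega(\pi(b),z)+L|b|^2\big)\,;\ b\in A,\ z\in[0,Z]\big\}.$$

**Lemma 6.1.** *For $c\in(0,1)$, the maximum of $z$ over $\{a\in U\,;\,Q(a)\le c\}$ is $W(c)$. The maximizers are the points $(b,W(c),c+L|b|^2)$ with $b\in A$ and $\pi(b)=W(c)$.*

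*Proof.* Write $a=(b,z,y)\in U$ as a convex combination, with weights $\lambda_i>0$, of generators with parameters $(b_i,z_i)$. Put $\Delta:=\sum_{i,l}\lambda_i\lambda_l|b_i-b_l|^2$, so that $\sum_i\lambda_i|b_i|^2-|b|^2=\Delta/2$. We use successively (6.3) with the Lipschitz bound on $\Omega$, the convexity in $z$, and (6.1):
$$\begin{aligned}Q(a)&=\sum_i\lambda_i\Omega(\pi(b_i),z_i)+121\,\Delta\ \ge\ \sum_{i,l}\lambda_i\lambda_l\,\Omega(\pi(b_l),z_i)+\Delta\\&\ge\sum_l\lambda_l\,\Omega(\pi(b_l),z)+\Delta\ \ge\ C(z)+\Delta .\end{aligned}$$
Thus $Q(a)\le c$ implies $z\le W(c)$. If moreover $z=W(c)$, then $Q(a)=c$, $\Delta=0$, and all the inequalities are equalities. So $b=b_i\in A$, and $\pi(b)=z$ by (6.1). Conversely, the listed points exist because $\pi$ is onto. They belong to $U$ and satisfy $Q=c$. ∎

### 6.2. The time crisis problem

Take $C^\infty$ functions $\omega,\chi_0,\chi_1,\chi_2$ on $\mathbb R$ as follows:

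- $\omega\ge0$ is supported in $[0,1]$ and has integral $1$;
- $\chi_0$ has values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,+\infty)$;
- $\chi_2$ has values in $[0,1]$, vanishes on $(-\infty,6]$ and equals $1$ on $[7,+\infty)$;
- $\chi_1:=1-\chi_0-\chi_2$.

The state is $x=(s,e,a)\in\mathbb R\times\mathbb R\times\mathbb R^6$. We take $T=12$, $x_0=0$, and
$$\begin{gathered}\dot s=1,\qquad\dot e=0,\qquad\dot a=\omega(s)\,u,\\ \varphi(x)=e-\chi_0(s)+\chi_1(s)\,Q(a)+\chi_2(s)\,(s-8-z).\end{gathered} \tag{6.4}$$
These data are of class $C^\infty$ and do not depend on $N$. The variable $e$ ensures that $\nabla\varphi$ never vanishes. The dynamics is affine in $u$ and $U$ is convex and compact. So (H1) and (H2) hold, as do all the hypotheses of [5] on the dynamics and the constraint set.

**Theorem 6.2.** *Let $N\subset(0,1)$ be a null set, and consider (6.4) with the control set $U$ of Section 6.1. At every level $c\in N$, optimal pairs exist and none of them has a covector. Moreover, $I_n(c)\to+\infty$ for every regularization and every choice of minimizers.*

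*Proof.* Let $c\in(0,1)$. For any control, $a(t)$ is constant for $t\ge1$, equal to $\bar a=(\bar b,\bar z,\bar y):=\int_0^1\omega u\,dt\in U$. Every point of $U$ arises in this way. We also have $\rho=-1$ on $[0,1]$.

If $Q(\bar a)>c$, then $\rho>c$ on $[2,6]$, so $J_c\ge4$. If $Q(\bar a)\le c$, then on $[1,7]$ the number $\rho(t)$ is a convex combination of $Q(\bar a)$ and two negative numbers. So $\rho\le c$ there, and equality requires $\chi_1(t)=1$. On $[7,12]$ we have $\rho(t)=t-8-\bar z$. There is thus a single crossing time, $\tau=8+c+\bar z$, and $J_c=4-c-\bar z<4$. The optimal controls are therefore exactly those for which $\bar a$ is a maximizer in Lemma 6.1.

Let $(p,\mu)$ be a covector of an optimal pair. Put $\beta:=\mu([1,7])$ and $\ell:=\mu(\{\tau\})$. By Proposition 4.2, $\ell>0$. The dynamics does not depend on $a$, so by (2.8) the $a$-component of $p$ is constant on $[0,1]$, equal to
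$$P=\ell\,\mathbf e_z-\beta\,\nabla Q(\bar a),$$
where $\mathbf e_z$ is the unit vector of the $z$-axis.

The maximum condition gives $\omega(t)\,P\cdot(v-u(t))\le0$ a.e., for every $v\in U$. By integration, $P\cdot(v-\bar a)\le0$. Since $\pi(\bar b)=\bar z=W(c)<Z$, we may take
$$v=\big(\bar b,\ \bar z+h,\ \Omega(\bar z,\bar z+h)+L|\bar b|^2\big)$$
for small $h>0$. We obtain
$$\ell\,h\le\beta\,\big(\Omega(\bar z,\bar z+h)-C(\bar z)\big). \tag{6.5}$$
If $c\in N$, this contradicts (6.2). The last assertion now follows from Theorem 4.3. ∎

**Remark 6.3.** At every level $c\in(0,1)$, inequality (6.5) forces $\beta>0$. So, on a whole interval of levels, no optimal pair has a covector whose measure is carried by the crossing times. Also, $N$ may be chosen residual in $(0,1)$. Hence Theorem 4.6 becomes false if "almost every level" is understood in the sense of Baire category.

## 7. Conclusion

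Under (H1) alone, and at almost every level, every strong local minimizer of the time of crisis satisfies the maximum principle in normal form and has finitely many crossings, each transverse on the exterior side. Theorem 6.2 shows that Lebesgue measure zero is the exact notion of smallness for the exceptional levels, even for smooth control-affine problems. Under (H2), the integral $I_n$ of [5] is, up to sign, the derivative of the regularized value with respect to the level, wherever this derivative exists.

Two questions remain open. Proposition 3.2 bounds only a subsequence of $(I_n(c))_n$ at almost every level, and we do not know whether the whole sequence is bounded there. At a prescribed level, the absence of critical times is a sufficient condition for boundedness, and we have not obtained a geometric condition that is also necessary.
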